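\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}

\begin{document}
\title{The exact trade-off between worst and average error in estimating a heavy tail index under random censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu, Pan and Politis showed that a tail index can be estimated from randomly censored data with error $O(\log^{-\kappa}n)$ when the slowly varying factors satisfy $|xL'(x)/L(x)|\leq A\log^{-\kappa}x$ for large $x$. We determine how far this can be improved. Measure the error in units of $A\gamma_X^2(\gamma_Z\log n)^{-\kappa}$. Require, for every fixed distribution in the class, that its upper limit be at most $M$, and that its root mean square over sample sizes, with weights $n^{-1}\log^{\theta-1}n$, $\theta\geq0$, have upper limit at most $R$. For known $\kappa$ and $A$ this is possible, in $L_2$ or almost surely, if and only if $M\geq1$, $M+R\geq2$ and $R\geq(\kappa+\theta)/(2\kappa+\theta)$. For $p>2$ these conditions remain necessary in $L_p$, and the line $M+R=2$ is attained near $(1,1)$. For $\theta=0$ the best value of $R$ is attained without knowledge of $\kappa$ or $A$. For $\theta>0$ it cannot be attained without knowledge of $A$.
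\end{abstract}

\section{Introduction and assumptions}
\subsection{Introduction}
The tail index governs the size of rare events in insurance, finance and survival analysis. Its classical estimator is due to Hill \cite{Hill}. Deheuvels et al.\ \cite{DHM} characterized the strong consistency of this estimator, and Grama and Spokoiny \cite{GS} studied the choice of its threshold. For randomly censored data, Beirlant et al.\ \cite{BGDF} and Einmahl et al.\ \cite{EFG} divided it by the proportion of uncensored extremes. Zhang, Liu, Pan and Politis \cite{ZLPP} proved that a truncated version of this ratio converges almost surely, and has $L_p$ error $O(\log^{-\kappa}n)$, when the slowly varying factors satisfy $|xL'(x)/L(x)|=O(\log^{-\kappa}x)$.

Lower bounds for uncensored data begin with Hall and Welsh \cite{HW}; see also \cite{Drees01,Novak}, and \cite{CK} for the cost of adaptation. The closest earlier result is that of Drees \cite{Drees98}, who allowed non-algebraic rates and obtained a sharp minimax bound that Hill's estimator attains. In minimax bounds, however, the unfavourable distribution changes with $n$, whereas the theorems of \cite{ZLPP} follow one distribution as its sample grows. In other problems, lower bounds at a fixed distribution were given by Birg\'e \cite{Birge} and by Antos and Lugosi \cite{AL}. The gap between fixed-distribution and minimax risk was studied by Brown, Low and Zhao \cite{BLZ}, by Barron and Hengartner \cite{BH} through cumulative risks, and by Butucea and Tsybakov \cite{BT} in a model where bias dominates.

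In this paper we find the exact limits at a fixed distribution under the condition of \cite{ZLPP}. The rate $\log^{-\kappa}n$ cannot be improved. The best constant valid for all large $n$ is the censored counterpart of Drees's bound, and we do not regard that constant as new. Our main finding is that it can be beaten on logarithmic average over $n$, for all distributions of the class at once and with no second order regular variation. We compute the largest possible gain in mean square, its exact price at the worst sample sizes, and the weights for which it can be obtained adaptively.

The mechanism is as follows. A sample of size $n$ reveals the hazard rate of $\log X$ up to about $\gamma_Z\log n$, and so confines $1/\gamma_X$ to an interval. These intervals can be taken nested. We shift the estimate from the centre of the interval in the direction in which the centre is moving. The shift is related to the rule of Hodges and Lehmann \cite{HL} for one coin toss: if $c=\pm1$ has mean $y$, then $\E(y-c/2)^2=1/4$ for all $y$. The analysis uses a quadratic potential, as in minimax sequential prediction \cite{TW}.

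Section \ref{main} gives the assumptions, estimators and results. Sections \ref{upper} and \ref{lower} prove the upper and lower bounds, and section \ref{adapt} treats adaptation. Examples are in section \ref{examples}, and section \ref{conclusion} concludes.

\subsection{Basic assumptions and main results\label{main}}
The pairs $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$, and we observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=\mathbf 1_{X_i\leq Y_i}$.

\medskip
Assumption A1: $X$ and $Y$ are independent and positive, with tail functions $P_K(x)=L_K(x)x^{-\alpha_K}$, $K=X,Y$. Here $L_K$ is slowly varying, $\alpha_X>0$ and $\alpha_Y\geq0$. The uncensored case $Y=\infty$ is allowed.

Assumption A2: For all sufficiently large $x$, $L_X$ is differentiable and
\[
\left|\frac{xL_X'(x)}{L_X(x)}\right|\leq\frac{A}{\log^\kappa x}.
\]

For $\kappa,A>0$, let $\mathcal P(\kappa,A)$ be the class of distributions satisfying A1 and A2. In \cite{ZLPP}, A2 is imposed on $L_Y$ too, and a number $\gamma_0>0$ with $\gamma_X,\gamma_Y\geq2\gamma_0$ is known. Our upper bounds need neither condition, and our lower bounds hold in the presence of both. An estimator is a sequence $(\widehat\gamma_n)_{n\geq2}$ in which $\widehat\gamma_n$ is a real measurable function of the first $n$ observations. Table \ref{notation} collects the notation.

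\begin{table}[ht]
\centering
\caption{Notation}\label{notation}
\begin{tabular}{ll}
\hline\hline
Notation & Meaning\\
\hline
$\alpha_Z,\ \gamma_K$ & $\alpha_Z=\alpha_X+\alpha_Y$, and $\gamma_K=1/\alpha_K$ for $K=X,Y,Z$\\
$h(u)$ & hazard rate of $\log X$, equal to $\alpha_X-e^uL_X'(e^u)/L_X(e^u)$\\
$Q(u)$ & $Prob(\log Z>u)=P_X(e^u)P_Y(e^u)$\\
$r_n$ & unit of error, $A\gamma_X^2(\gamma_Z\log n)^{-\kappa}$\\
$e_n$ & normalized error, $|\widehat\gamma_n-\gamma_X|/r_n$\\
$w_n,\ \lambda$ & $w_n=n^{-1}\log^{\theta-1}n$ and $\lambda=\theta/\kappa$, where $\theta\geq0$ is fixed\\
$\langle z\rangle_N$ & weighted mean, $\sum_{n=2}^Nw_nz_n/\sum_{n=2}^Nw_n$\\
\hline\hline
\end{tabular}
\end{table}

The choice $\theta=1$ gives the usual logarithmic mean. With $\theta=0$, all stretches of sample sizes over which $r_n$ halves have asymptotically the same weight.

\begin{definition}
Let $p\geq2$ and $M,R\in[0,\infty]$. For a given distribution, an estimator satisfies the bounds $(M,R)$ in $L_p$ if
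\[
\limsup_{n\to\infty}\E e_n^p\leq M^p,\qquad\limsup_{N\to\infty}\langle\E e^p\rangle_N\leq R^p.
\]
It satisfies them almost surely if these inequalities, with the expectations removed, hold with probability one. It attains $(M,R)$ on a class, in one of these two senses, if it satisfies the bounds for every distribution of the class.
\end{definition}

Our estimators are built from the reciprocal of the ratio used in \cite{ZLPP}, computed at the thresholds $e^j$.

\begin{definition}[Local statistics]
For $j\geq3$ let $k_j=\lceil e^{\sqrt j}\rceil$, and let $\tau_j$ be the first $n$ such that $k_j$ of $Z_1,\dots,Z_n$ exceed $e^j$. Put
\[
\widehat m_j=\frac{\sum_{i\leq\tau_j}\delta_i\mathbf 1_{\log Z_i>j}}{\sum_{i\leq\tau_j}(\log Z_i-j)_+}.
\]
Statistics $\widehat\alpha_j$ computed from $\widehat m_3,\dots,\widehat m_j$ define the estimator
\begin{equation}
\widehat\gamma_n=\frac1{\max(\widehat\alpha_j,1/\log n)}\quad(\tau_j\leq n<\tau_{j+1}),\qquad\widehat\gamma_n=0\quad(n<\tau_3).
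\label{gamma}
\end{equation}
\end{definition}

We follow $\widehat m_j$ by a centre $\mu_j$ with a direction $c_j\in[-1,1]$, using two operations. A \emph{restart} at $j$ sets $\mu_j=\widehat m_j$ and $c_j=0$. A \emph{step} with radii $a'>a>0$ sets
\begin{equation}
c_j=\max\left(-1,\min\left(1,\frac{\widehat m_j-\mu_{j-1}}{a'-a}\right)\right),\qquad\mu_j=\mu_{j-1}+(a'-a)c_j.
\label{step}
\end{equation}
Throughout, $a_j=A(j-1)^{-\kappa}$.

\begin{definition}[Estimator for known $\kappa$ and $A$]
Let $0\leq b\leq1/2$. Restart at $j=3$ and whenever $|\widehat m_j-\mu_{j-1}|>a_{j-1}+a_j$. Otherwise take a step with radii $a_{j-1},a_j$. The estimator $\widehat\gamma^{\,b}$ is (\ref{gamma}) with $\widehat\alpha_j=\mu_j+ba_jc_j$.
\end{definition}

\begin{definition}[Adaptive estimator]
For $i\geq1$ let $I_i=\{j:i^2\leq\log j<(i+1)^2\}$, and let $\mathcal K_i$ be the set of multiples of $i^{-5/2}$ in $(0,i]$. For $j\in I_i$, let $\kappa_j$ be the largest $t\in\mathcal K_i$ for which the intervals
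\[
[\widehat m_l-l^{-t},\ \widehat m_l+l^{-t}],\qquad l\in I_i,\ l\leq j,
\]
have a common point; if there is no such $t$, put $\kappa_j=i^{-5/2}$. Restart at the first index of each $I_i$ and whenever $\kappa_j\neq\kappa_{j-1}$. Otherwise take a step with radii $(j-1)^{-\kappa_j},j^{-\kappa_j}$. The estimator $\widehat\gamma^{\,ad}$ is (\ref{gamma}) with $\widehat\alpha_j=\mu_j+\frac12j^{-\kappa_j}c_j$.
\end{definition}

\begin{theorem}\label{T1}
Let $p=2$, $\kappa,A>0$ and $\theta\geq0$. In either sense, some estimator attains $(M,R)$ on $\mathcal P(\kappa,A)$ if and only if
\begin{equation}
M\geq1,\qquad M+R\geq2,\qquad R\geq\frac{\kappa+\theta}{2\kappa+\theta}.
\label{region}
\end{equation}
For $0\leq b\leq\kappa/(2\kappa+\theta)$, the estimator $\widehat\gamma^{\,b}$ attains $(1+b,1-b)$ in both senses.
\end{theorem}

\begin{theorem}\label{T2}
Let $p\geq2$, $\kappa,A>0$ and $\theta\geq0$.

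(i) Suppose $0\leq b\leq1/2$ and
\begin{equation}
(2+\lambda)\left((1+b)^p-(1-b)^p\right)\leq4(1-b)^{p-2},
\label{bcond}
\end{equation}
which holds for all small $b$. Then $\widehat\gamma^{\,b}$ attains $(1+b,1-b)$ on $\mathcal P(\kappa,A)$ in both senses.

(ii) Every pair attained on $\mathcal P(\kappa,A)$, in either sense, satisfies (\ref{region}). This remains true if $Y$ has a known Pareto distribution or $Y=\infty$, and $\gamma_X$ is known to lie in a given open interval.
\end{theorem}

\begin{theorem}\label{T3}
Let $p=2$.

(i) If $\theta=0$, then $\widehat\gamma^{\,ad}$ attains $(4,1/2)$ in both senses on every class $\mathcal P(\kappa,A)$.

(ii) If $\theta>0$, there is $R>(\kappa+\theta)/(2\kappa+\theta)$, depending only on $\theta/\kappa$, with the following property. For any $A>0$, no single estimator attains $(\infty,R)$, in either sense, on all the classes $\mathcal P(\kappa,A')$, $0<A'\leq A$.

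In both parts the error on each class is measured in that class's own unit $r_n$.
\end{theorem}

\section{$L_p$ and almost sure upper bounds\label{upper}}
We begin with four lemmas. In this section the distribution is a fixed member of $\mathcal P(\kappa,A)$, and constants may depend on it.

\begin{lemma}\label{local}
There is a random index $J$, with finite moments of all orders, such that for all $j\geq J$,
\begin{equation}
|\widehat m_j-\alpha_X|\leq a_j,\qquad|\tau_jQ(j)/k_j-1|\leq1/j.
\label{good}
\end{equation}
\end{lemma}
\begin{proof}
By A2, $|h(u)-\alpha_X|\leq Au^{-\kappa}$ for large $u$. For large $j$, independence gives
\[
m_j:=\frac{Prob(\delta=1,\ \log Z>j)}{\E(\log Z-j)_+}=\frac{\int_j^\infty h(u)Q(u)\,du}{\int_j^\infty Q(u)\,du}.
\]
Hence $|m_j-\alpha_X|\leq Aj^{-\kappa}\leq a_j-A\kappa j^{-\kappa-1}$.

For $v\geq0$ the ratio $Q(j+v)/Q(j)$ tends to $e^{-\alpha_Zv}$, and it is at most $e^{-\alpha_Xv/2}$ for large $j$. So, given $\log Z>j$, the excess $\log Z-j$ has bounded variance and mean tending to $\gamma_Z$. The first $k_j$ observations exceeding $e^j$ are i.i.d.\ with this conditional distribution. Chebyshev's inequality, applied to the numerator and denominator of $\widehat m_j$, gives
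\[
Prob\left(|\widehat m_j-m_j|>A\kappa j^{-\kappa-1}\right)=O(j^{2\kappa+2}/k_j).
\]
Also $\tau_j$ is a sum of $k_j$ independent geometric variables with mean $1/Q(j)$, so the second inequality in (\ref{good}) fails with probability at most $j^2/k_j$. Both bounds decrease faster than every power of $j$, which proves the lemma.
\end{proof}

The next lemma passes from the index $j$ to the sample size.

\begin{lemma}\label{transfer}
Let $\xi_j=|\widehat\alpha_j-\alpha_X|/a_j$. Suppose that $\xi_j\leq4$ for $j\geq J'$, where $J'$ has finite moments of all orders, and that almost surely
\[
\limsup_j\xi_j\leq M,\qquad\limsup_N\frac{\sum_{j=3}^Nj^{\theta-1}\xi_j^p}{\sum_{j=3}^Nj^{\theta-1}}\leq R^p.
\]
Then the estimator (\ref{gamma}) satisfies the bounds $(M,R)$ in both senses.
\end{lemma}
\begin{proof}
Since $k_{j+1}/k_j\to1$ and $Q(j+1)/Q(j)\to e^{-\alpha_Z}$, (\ref{good}) gives $\log\tau_{j+1}-\log\tau_j\to\alpha_Z$ almost surely. Thus, uniformly for $\tau_j\leq n<\tau_{j+1}$, we have $\log n\sim\alpha_Zj$, $r_n\sim\gamma_X^2a_j$ and $e_n=(1+o(1))\xi_j$. Moreover
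\[
\sum_{\tau_j\leq n<\tau_{j+1}}w_n\sim\alpha_Z^\theta j^{\theta-1}.
\]
These weights have a divergent sum, and each is negligible compared with the sum of its predecessors. The almost sure bounds follow.

By the same estimates there are nonrandom $j_0$ and $C$ such that, with $J''=\max(J,J',j_0)$, we have $\log\tau_{J''}\leq CJ''$ and $e_n\leq C$ for $n\geq\tau_{J''}$. For smaller $n$, the bound $0\leq\widehat\gamma_n\leq\log n$ gives $e_n=O((J'')^{\kappa+1})$. Therefore $\sup_ne_n$ has finite moments of all orders, and the reverse Fatou lemma gives the bounds in $L_p$.
\end{proof}

\begin{lemma}\label{track}
If $|\mu_{j-1}-\alpha|\leq a'$ and $|\widehat m_j-\alpha|\leq a$ for some $\alpha$, then the step (\ref{step}) gives $|\mu_j-\alpha|\leq a$.
\end{lemma}
\begin{proof}
If $|c_j|<1$, then $\mu_j=\widehat m_j$. If $c_j=1$, then
\[
\alpha-a\leq\mu_{j-1}+a'-a=\mu_j\leq\widehat m_j\leq\alpha+a.
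\]
The case $c_j=-1$ is symmetric.
\end{proof}

\begin{lemma}\label{potential}
Suppose $0\leq b\leq1/2$ satisfies (\ref{bcond}), and let $q=((1+b)^p-(1-b)^p)/2$. For all $y,c\in[-1,1]$,
\[
|y-bc|^p\leq(1-b)^p+q\left(y(y-c)+\frac\lambda2(y^2-1)\right).
\]
\end{lemma}
\begin{proof}
The left side is convex in $c$ and the right side is affine in $c$. By symmetry it is enough to take $c=1$.

Put $B=(1-b)^{p-2}$ and $\psi(y)=|y-b|^p-B(y-b)^2$. The chord of $\psi$ over $[-1,1]$ is nonnegative, because $\psi(-1)\geq0=\psi(1)$. On $[2b-1,1]$ we have $\psi\leq0$, and on $[-1,2b-1]$ the function $\psi$ is convex. So $\psi$ lies below its chord, which says that
\[
|y-b|^p\leq(1-b)^p+q(1-y)-B(1-y^2).
\]
Now write $1-y=y(y-1)+(1-y^2)$, and note that (\ref{bcond}) means $B-q\geq q\lambda/2$.
\end{proof}

For either estimator put $y_j=(\alpha_X-\mu_j)/a_j$. Directly from this definition,
\begin{equation}
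y_j-y_{j-1}=\frac{(a_{j-1}-a_j)y_j-(\mu_j-\mu_{j-1})}{a_{j-1}},\qquad\frac{a_{j-1}-a_j}{a_{j-1}}=\frac\kappa j+O(j^{-2}).
\label{dyn}
\end{equation}

\begin{proof}[Proof of theorem \ref{T2}(i)]
The restart rule ensures $|\mu_j-\widehat m_j|\leq2a_j$ for every $j$. Hence $|y_j|\leq3$ and $\xi_j=|y_j-bc_j|\leq4$ for $j\geq J$.

We claim that eventually $|y_j|\leq1$ and no restart occurs. If $j>J$ and $|y_{j-1}|\leq1$, then by (\ref{good}) there is no restart at $j$, and $|y_j|\leq1$ by lemma \ref{track}. So it suffices to exclude that $|y_j|>1$ for all $j\geq J$. In that case there is no restart after $J$, since a restart gives $|y_j|\leq1$. Say $\mu_J>\alpha_X+a_J$. Whenever $j>J$ and $\mu_{j-1}>\alpha_X+a_{j-1}$, we have
\[
\widehat m_j\leq\alpha_X+a_j<\mu_{j-1}-(a_{j-1}-a_j),
\]
so $c_j=-1$. By induction $\mu_j-\alpha_X-a_j$ is a positive constant, contradicting $|\mu_j-\alpha_X|\leq3a_j\to0$. The other sign is symmetric, and the claim follows. In particular $\limsup\xi_j\leq1+b$.

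For large $j$, (\ref{dyn}) now reads $y_j-y_{j-1}=\kappa(y_j-c_j)/j+O(j^{-2})$. Let $V_j=j^\theta(y_j^2-1)$, which is eventually nonpositive. Then
\[
V_j-V_{j-1}=2\kappa j^{\theta-1}\left(y_j(y_j-c_j)+\frac\lambda2(y_j^2-1)+O(1/j)\right).
\]
Summing and using lemma \ref{potential}, almost surely
\[
\sum_{j=3}^Nj^{\theta-1}\left(\xi_j^p-(1-b)^p\right)\leq\frac{q}{2\kappa}V_N+O\Big(1+\sum_{j=3}^Nj^{\theta-2}\Big)\leq o\Big(\sum_{j=3}^Nj^{\theta-1}\Big).
\]
Lemma \ref{transfer} completes the proof.
\end{proof}

\section{Lower bounds at a fixed distribution\label{lower}}
Fix $\alpha_0>0$, $\alpha_Y\geq0$ and $s_0$ with $Ae^{-s_0}<\alpha_0/2$. A \emph{control} is a measurable function $c:\mathbb R\to[-1,1]$ that vanishes on $(-\infty,s_0)$. It defines a distribution through $P_Y(e^u)=e^{-\alpha_Yu}$ and $P_X(e^u)=\exp(-\int_0^uh)$ for $u>0$, where
\[
h(u)=\alpha_0+A\int_{-\infty}^{\kappa\log u}e^{-t}c(t)\,dt.
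\]
Write $s=\kappa\log u$ and $a(u)=Au^{-\kappa}=Ae^{-s}$. Then $\alpha_X=h(\infty)$ and
\[
\alpha_X-h(u)=a(u)y(s),\qquad y(s)=\int_s^\infty e^{s-t}c(t)\,dt.
\]
Here $|y|\leq1$, and $y'=y-c$ almost everywhere. So the distribution belongs to $\mathcal P(\kappa,A)$, and $|\alpha_X-\alpha_0|\leq Ae^{-s_0}$, which can be made as small as we wish. If $\alpha_Y>0$, these distributions satisfy all assumptions of \cite{ZLPP} with a common $\gamma_0$. We use only these distributions in the lower bounds.

A \emph{rule} assigns to each control a function $g:\mathbb R\to[-1,1]$, jointly measurably in $(s,h)$, so that $g(s)$ depends only on the restriction of $c$ to $(-\infty,s]$. We will often use the following fact: changing $c$ after time $T+\ell$ leaves $g$ unchanged on $(-\infty,T]$, and changes $y$ there by at most $2e^{-\ell}$.

\begin{lemma}\label{reduce}
For every estimator there is a rule with the following property. If the estimator satisfies the bounds $(M,R)$ for the distribution of a control, in either sense and with $p\geq2$, then for this control
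\begin{equation}
\limsup_{s\to\infty}|y(s)-g(s)|\leq M,\qquad\limsup_{T\to\infty}\frac{\int_{s_0}^Te^{\lambda s}(y-g)^2ds}{\int_{s_0}^Te^{\lambda s}ds}\leq R^2.
\label{game}
\end{equation}
\end{lemma}
\begin{proof}
Put $\eta_n=\E\min(e_n,2)$. Jensen's inequality, together with the reverse Fatou lemma in the almost sure case, gives
\begin{equation}
\limsup\eta_n\leq M,\qquad\limsup\langle\eta^2\rangle_N\leq R^2.
\label{eta}
\end{equation}

For $s\geq s_0$ let $n(u)=\max(2,\lfloor e^{-\sqrt u}/Q(u)\rfloor)$. Project $\widehat\gamma_{n(u)}$ onto the interval
\[
\left[\frac1{h(u)+a(u)},\ \frac1{h(u)-a(u)}\right],
\]
which contains $\gamma_X$, and let $\widetilde\alpha_u$ be the reciprocal of the result. Let $\E^u$ denote expectation when the hazard rate of $\log X$ is $h(\min(\cdot,u))$. Define
\[
g(s)=\frac{\E^u\widetilde\alpha_u-h(u)}{a(u)}\quad(s\geq s_0),\qquad g(s)=0\quad(s<s_0).
\]
This lies in $[-1,1]$ and depends only on $h$ up to $u$. For each fixed sample size the expectation is continuous in $(u,h)$ by Scheff\'e's lemma, with the uniform topology for $h$. So $g$ is a rule.

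Under $\E$ and $\E^u$ the distributions of one observation agree on $\{Z\leq e^u\}$. The total variation distance between the two samples is therefore at most $n(u)Q(u)\to0$. Next,
\[
|\widetilde\alpha_u-\alpha_X|\leq\min\left(2a(u),\ (\alpha_X+2a(u))^2|\widehat\gamma_{n(u)}-\gamma_X|\right).
\]
Since $\log n(u)\sim\alpha_Zu$, we have $r_{n(u)}\sim\gamma_X^2a(u)$. Together these facts give
\[
|y(s)-g(s)|\leq\eta_{n(u)}+o(1).
\]
Finally, the derivative of $-\log Q(u)-\sqrt u$ tends to $\alpha_Z$. So $n(u)$ takes every large integer value $n$ on an interval, over which $\int u^{\theta-1}du\sim\gamma_Z^\theta w_n$. As $e^{\lambda s}ds=\kappa u^{\theta-1}du$, (\ref{game}) follows from (\ref{eta}).
\end{proof}

The next lemma gives the trade-off between $M$ and $R$.

\begin{lemma}\label{trade}
Suppose a rule satisfies $\limsup|y-g|\leq M<\infty$ for every control. Then for each $\epsilon>0$ some control has $\liminf|y-g|\geq2-M-\epsilon$.
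\end{lemma}
\begin{proof}
Suppose not. Given a control up to time $S\geq s_0$, continue it by $+1$. Then $y=1$ after $S$, so there is $T>S+1$ with $g(T)>M-1+\epsilon$. Keep this control up to $T$ and put $c=-1$ on $(T,T+\ell]$, where $2e^{-\ell}\leq\epsilon/2$. For every further continuation, $y(T)\leq-1+\epsilon/2$, and so $g(T)-y(T)>M+\epsilon/2$. Repeating the construction from $T+\ell$ gives a control with $\limsup|y-g|>M$, a contradiction.
\end{proof}

From now on $b=1/(2+\lambda)$, so that
\[
1-b=\frac{\kappa+\theta}{2\kappa+\theta},\qquad(1-b)^2=b^2+\lambda b.
\]
By the \emph{telegraph process} we mean the Markov process on $\{-1,1\}$ that starts at $1$ and changes sign at rate $(1+\lambda)/2$.

\begin{lemma}\label{telegraph}
Let $c$ be given up to time $S\geq s_0$, and let $T>S$. Continue $c$ by the telegraph process on $(S,T]$. On $(T,\infty)$ let $c$ equal a random sign $\sigma$ whose conditional mean, given the path up to $T$, is $bc(T)$. Then for every rule,
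\[
\E\int_S^Te^{\lambda s}\left((y-g)^2-(1-b)^2\right)ds\geq be^{\lambda S}\,\E\left(1-y(S)^2\right)\geq0.
\]
\end{lemma}
\begin{proof}
Let $\mathcal F_s$ be generated by $c$ up to time $s$. For $S<s\leq t\leq T$ we have $\E(c(t)\mid\mathcal F_s)=c(s)e^{-(1+\lambda)(t-s)}$. Hence
\[
\E(y(s)\mid\mathcal F_s)=c(s)\left(\int_s^Te^{-(2+\lambda)(t-s)}dt+be^{-(2+\lambda)(T-s)}\right)=bc(s).
\]
As $g(s)$ is $\mathcal F_s$-measurable, $\E(y(s)-g(s))^2\geq\E(y(s)-bc(s))^2$. From $y'=y-c$ and $c^2=1$ we get, along every path,
\[
e^{\lambda s}\left((y-bc)^2-(1-b)^2\right)=b\,\frac d{ds}\left(e^{\lambda s}(y^2-1)\right).
\]
Integrate over $[S,T]$ and use $y(T)^2=\sigma^2=1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{T2}(ii)]
By lemma \ref{reduce} there is a rule satisfying (\ref{game}) for every control. If $M<\infty$, lemma \ref{trade} shows that both $M$ and $R$ are at least $2-M$. Thus $M\geq1$ and $M+R\geq2$.

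To bound $R$, construct a control in stages, starting from $S_1=s_0$. Given the control up to $S_i$, choose $T_i>S_i$ so large that $[s_0,S_i]$ carries at most a fraction $1/i$ of $\int_{s_0}^{T_i}e^{\lambda s}ds$. By lemma \ref{telegraph}, some path and sign satisfy
\[
\int_{S_i}^{T_i}e^{\lambda s}(y-g)^2ds\geq(1-b)^2\int_{S_i}^{T_i}e^{\lambda s}ds.
\]
Keep this control up to $S_{i+1}=T_i+i$. Later stages change $y$ on $[S_i,T_i]$ by at most $2e^{-i}$, and do not change $g$ there. For the resulting control, the ratio in (\ref{game}) at $T=T_i$ is at least $(1-b)^2-o(1)$. So $R\geq1-b$.
\end{proof}

\begin{proof}[Proof of theorem \ref{T1}]
Necessity is theorem \ref{T2}(ii). For $p=2$, condition (\ref{bcond}) holds exactly for the shifts $b'\leq1/(2+\lambda)$. If $(M,R)$ satisfies (\ref{region}), take $b'=\min(M-1,1/(2+\lambda))$. Then $1+b'\leq M$ and $1-b'\leq R$, and theorem \ref{T2}(i) applies.
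\end{proof}

\section{Adaptation to unknown $\kappa$ and $A$\label{adapt}}
\begin{proof}[Proof of theorem \ref{T3}(i)]
Fix a distribution in $\mathcal P(\kappa,A)$. Consider a block $I_i$ with $i$ large and $\min I_i\geq J$. All error terms below are nonrandom bounds, uniform in $j\in I_i$, as $i\to\infty$.

On $I_i$ we have $-\log a_j/\log j=\kappa-i^{-2}\log A+O(i^{-3})$. Let $t_i$ be the largest $t\in\mathcal K_i$ such that $j^{-t}\geq a_j$ throughout $I_i$. Then
\[
t_i=\kappa+O(i^{-2}),\qquad j^{-t_i}=(1+O(i^{-1/2}))a_j.
\]
By (\ref{good}), the intervals with exponent $t_i$ all contain $\alpha_X$. Hence $\kappa_j=t_i+\nu_ji^{-5/2}$, where the integers $\nu_j\geq0$ are nonincreasing on $I_i$. For $\rho_j=j^{-\kappa_j}/a_j$ we obtain
\begin{equation}
\rho_j\leq(1+o(1))e^{-\nu_j/\sqrt i},\qquad\rho_j|\kappa_j-\kappa|=O(i^{-2}).
\label{rho}
\end{equation}

Let $\alpha$ be a common point of the intervals defining $\kappa_j$. The exponent has been constant since the last restart, so repeated use of lemma \ref{track} gives $|\mu_j-\alpha|\leq j^{-\kappa_j}$. Thus $|\mu_j-\widehat m_j|\leq2j^{-\kappa_j}$, and
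\[
|y_j|\leq1+2\rho_j,\qquad\xi_j=|y_j-\rho_jc_j/2|\leq7/2+o(1)\leq4.
\]
The first block that starts after $J$ starts at an index $O(J^2)$. So the index $J'$ required in lemma \ref{transfer} exists.

At a step, (\ref{rho}) and $\kappa_j\leq i=o(j)$ give
\[
\mu_j-\mu_{j-1}=\frac{\kappa a_j}j(\rho_jc_j+o(1)).
\]
At a restart other than the first in $I_i$ we have $c_j=0$ and $\kappa_j<\kappa_{j-1}$, so
\[
|\mu_j-\mu_{j-1}|\leq|\widehat m_j-\widehat m_{j-1}|+|\widehat m_{j-1}-\mu_{j-1}|\leq4(j-1)^{-\kappa_j}=O(\rho_ja_j).
\]
The values $\nu_j$ at these restarts are distinct, so by (\ref{rho}) the corresponding $\rho_j$ have sum $O(\sqrt i)$. By (\ref{dyn}), for every $j\in I_i$ except the first,
\[
y_j^2-y_{j-1}^2=\frac{2\kappa}j\left(y_j(y_j-\rho_jc_j)+o(1)\right)+O(\rho_j)\mathbf 1_{\text{restart at }j}.
\]
Since $y_j$ is bounded and $\sum_{j\in I_i}1/j\sim2i$, summation gives $\sum_{j\in I_i}y_j(y_j-\rho_jc_j)/j=o(i)$. Now $\xi_j^2=y_j(y_j-\rho_jc_j)+\rho_j^2c_j^2/4$, and therefore
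\[
\sum_{j\in I_i}\frac{\xi_j^2}j\leq\left(\frac14+o(1)\right)\sum_{j\in I_i}\frac1j.
\]
An incomplete last block has weight $O(i)$ out of a total of order $i^2$. Lemma \ref{transfer} with $\theta=0$ finishes the proof.
\end{proof}

For the second part we show that an estimator which is nearly optimal for $A$ can be made to keep paying for its shift, on a distribution that belongs to a strictly smaller class.

\begin{proof}[Proof of theorem \ref{T3}(ii)]
Here $\lambda>0$ and $b=1/(2+\lambda)$. Let $R^2=(1-b)^2+\lambda\epsilon$, where $\epsilon>0$ will be chosen depending only on $\lambda$. Suppose an estimator attains $(\infty,R)$ for all $A'\leq A$, and let $g$ be its rule from lemma \ref{reduce}, formed with the constant $A$.

If $\limsup|y|<\rho\leq1$, or if $\rho=1$, the distribution of the control lies in $\mathcal P(\kappa,\rho A)$. The estimator then satisfies the bounds $(\infty,\rho R)$ in the unit belonging to $A$. By lemma \ref{reduce}, for every control,
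\begin{equation}
\limsup_{S\to\infty}F_S\leq R^2\limsup_{s\to\infty}y(s)^2,\qquad F_S=\lambda\int_{-\infty}^Se^{\lambda(s-S)}(y-g)^2ds.
\label{adaptive}
\end{equation}

For $s\leq S$ and $v\in[-1,1]$ put $y_{S,v}(s)=e^{s-S}v+\int_s^Se^{s-t}c(t)\,dt$. This equals $y(s)$ when $v=y(S)$. Define
\[
D_S(v)=\int_{-\infty}^Se^{\lambda(s-S)}\left((y_{S,v}(s)-g(s))^2-(1-b)^2\right)ds+b(1-v^2).
\]
The function $D_S$ depends only on the control up to $S$, and $|D_S|\leq4/\lambda+1$. The coefficient of $v^2$ in the integral is $1/(2+\lambda)=b$, so $D_S$ is affine in $v$. Also
\begin{equation}
F_S=b^2+\lambda b\,y(S)^2+\lambda D_S(y(S)).
\label{FD}
\end{equation}

Step 1. There is a control up to some time $S_1\geq s_0$ such that $D_S(\pm1)\leq2\epsilon$ for all its continuations and all $S\geq S_1$. Otherwise every initial piece could be continued to a time $S$ with $D_S(\sigma)>2\epsilon$ for some sign $\sigma$. Do this repeatedly, and at the $i$th repetition set $c=\sigma$ on $(S,S+i]$, so that $|y(S)-\sigma|\leq2e^{-i}$. Then (\ref{FD}) gives $\limsup F_S\geq(1-b)^2+2\lambda\epsilon>R^2$, contradicting (\ref{adaptive}).

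From now on we consider only continuations of this piece. For $S\geq S_1$ the function $2\epsilon-D_S$ is nonnegative on $[-1,1]$. Denote its maximum, which is reached at $1$ or $-1$, by $\Delta_S$.

Step 2. Let $S_1\leq S<T$ and continue the control as in lemma \ref{telegraph}. Splitting the integral at $S$,
\begin{align*}
D_T(\sigma)={}&e^{-\lambda(T-S)}\left(D_S(y(S))-b(1-y(S)^2)\right)\\
&+e^{-\lambda T}\int_S^Te^{\lambda s}\left((y-g)^2-(1-b)^2\right)ds.
\end{align*}
That lemma gives $\E D_T(\sigma)\geq e^{-\lambda(T-S)}\E D_S(y(S))\geq-e^{-\lambda(T-S)}\Delta_S$. Given the path up to $T$, each value of $\sigma$ has probability at least $(1-b)/2\geq1/4$. Hence
\begin{equation}
\E\Delta_T\leq4\,\E\left(2\epsilon-D_T(\sigma)\right)\leq8\epsilon+4e^{-\lambda(T-S)}\Delta_S.
\label{contract}
\end{equation}
The left side involves only the telegraph path up to $T$.

Step 3. Let $G$ be the event that the telegraph path on $(S,S+\ell]$ equals $1$ on some interval of length one and $-1$ on another. Choose $\ell$, depending only on $\lambda$, so that $Prob(G)\geq1/2$ and $e^{-\lambda\ell}\leq1/32$. For a positive integer $d$ put
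\[
H=\Delta_{S+\ell}+\frac{e^{-\lambda\ell}}d\sum_{i=1}^d\Delta_{S+i\ell/d}\geq0.
\]
By (\ref{contract}), $\E H\leq16\epsilon+\Delta_S/4$. So some path in $G$ has $H\leq32\epsilon+\Delta_S/2$. Choose such paths successively for $S=S_1,S_1+\ell,\dots$. Since $\Delta_{S+\ell}\leq H$, the successive values of $H$ have upper limit at most $64\epsilon$. For the resulting control,
\begin{equation}
\limsup\Delta_S\leq64de^{\lambda\ell}\epsilon\quad\text{along the grid }S\in S_1+(\ell/d)\mathbb N.
\label{grid}
\end{equation}

Every interval $[s,s+2\ell]$ with $s\geq S_1$ contains unit intervals of both signs. Hence $\rho:=\limsup|y|\leq\rho_0:=1-2e^{-2\ell}$. The function $y^2$ has Lipschitz constant $4$, so $\limsup y(S)^2\geq\rho^2-4\ell/d$ along the grid. Combining (\ref{adaptive}), (\ref{FD}) and (\ref{grid}) with $D_S\geq-\Delta_S$,
\[
b^2+\lambda b\left(\rho^2-\frac{4\ell}d\right)-64\lambda de^{\lambda\ell}\epsilon\leq\rho^2(b^2+\lambda b)+\lambda\epsilon.
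\]
It follows that
\[
b^2(1-\rho_0^2)\leq\frac{4\lambda b\ell}d+\lambda\epsilon\left(1+64de^{\lambda\ell}\right).
\]
The left side is positive and depends only on $\lambda$. Taking $d$ large and then $\epsilon$ small gives a contradiction.
\end{proof}

\section{Examples\label{examples}}
1. The estimator of \cite{ZLPP} uses the threshold $n^\beta$ with $\beta<\gamma_0/2\leq\gamma_Z/2$. Take Pareto censoring and $h(u)=\alpha_X-Au^{-\kappa}$ for large $u$. The computation in lemma \ref{local}, at level $\beta\log n$, gives a bias of size $(1+o(1))A(\beta\log n)^{-\kappa}$ for its reciprocal. The number of exceedances grows like a power of $n$, so the random error is negligible, and $e_n\to(\gamma_Z/\beta)^\kappa$ in probability. Thus this estimator attains no pair with $M\leq2^\kappa$ or $R\leq2^\kappa$.

2. The log gamma distribution has density proportional to $x^{-\alpha_X-1}\log^{\beta_X-1}x$. As shown in \cite{ZLPP}, it satisfies A2 with $\kappa=1$; the proof there allows any $A\geq|\beta_X-1|$. Table \ref{constants} lists the constants for the class with $\kappa=1$.

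\begin{table}[ht]
\centering
\caption{Constants on $\mathcal P(1,A)$ for $p=2$. Bold entries cannot be lowered by any estimator; a dash means that no value is claimed.}\label{constants}
\begin{tabular}{lccc}
\hline\hline
Estimator & $M$ & $R$ for $\theta=1$ & $R$ for $\theta=0$\\
\hline
Estimator of \cite{ZLPP} & $>2$ & $>2$ & $>2$\\
$\widehat\gamma^{\,0}$ & $\mathbf1$ & $1$ & $1$\\
$\widehat\gamma^{\,1/3}$ & $4/3$ & $\mathbf{2/3}$ & $2/3$\\
$\widehat\gamma^{\,1/2}$ & $3/2$ & -- & $\mathbf{1/2}$\\
$\widehat\gamma^{\,ad}$ & $4$ & -- & $\mathbf{1/2}$\\
\hline\hline
\end{tabular}
\end{table}

3. No gain is possible for arithmetic means. If $\limsup N^{-1}\sum_{n\leq N}\E e_n^2\leq R^2$ throughout $\mathcal P(\kappa,A)$, summation by parts gives the same bound for the weights $w_n$ with every $\theta$. Letting $\theta\to\infty$ in theorem \ref{T1} yields $R\geq1$.

\section{Conclusion\label{conclusion}}
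Under A1 and A2 the rate of \cite{ZLPP} is optimal even at a fixed distribution, and (\ref{region}) describes all attainable constants for squared error. The best average constant can be reached adaptively exactly when $\theta=0$. For $p>2$ we have determined only the part of the boundary near $(1,1)$, and for $\theta>0$ we have shown that adaptation has a positive cost without computing it. All results are asymptotic on a logarithmic scale, and we make no claim about performance at moderate sample sizes.

\end{document}
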